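# Timely Updates to Many Monitors: The Minimum Age over a Fixed-Alphabet Erasure Channel to Within $O(\sqrt k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends $k$-symbol updates to $m$ monitors over independent memoryless erasure channels. The erasure probability $\delta$ and the alphabet, a finite field such as $\{0,1\}$, are fixed. Updates are independent and uniform, decoding is zero-error, and randomness may be shared. The source learns of every erasure at once, but the monitors do not hear one another's feedback. We show that the minimum average age of information over all causal codes, linear or not, is
$$\frac{3k}{2(1-\delta)}+\frac{\sqrt{\delta k\ln\min(m,k)}}{2(1-\delta)}+O(\sqrt k),$$
uniformly in $m$. To this accuracy, fixed redundancy coding is optimal among feedback-free codes, and feedback cannot improve on it when $m\ge k$. For fewer monitors, the minimum is attained by a new strategy that repairs slow monitors while sending the next update. When $m\to\infty$ with $m\le\sqrt k$, every rateless policy that sends one update at a time has a second term at least $\sqrt2-o(1)$ times larger.

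## I. Introduction

Status update systems are commonly compared by their age of information (AoI) [1]. For updates that must be coded against erasures, Yates, Najm, Soljanin and Zhong [2] analyzed two strategies. Infinite incremental redundancy (IIR) sends an update until every monitor has decoded it. Fixed redundancy (FR) sends each update for a fixed time and uses no feedback. They found that a well-tuned FR system overtakes IIR as monitors are added. Later work used feedback to decide when to abandon an update [3]–[5]. In this work, we determine how much can be gained over these strategies by any code at all.

In our model, a fresh update $U_s$ is available at each time $s=0,1,\ldots$. The updates are independent and uniform on $\mathbb F_q^k$. In slot $t$, the interval $(t-1,t]$, the source sends a symbol $X_t\in\mathbb F_q$. Monitor $j$ observes $Y_{j,t}=X_t$ if $R_{j,t}=1$, and an erasure otherwise. The $R_{j,t}$ are iid Bernoulli with mean $p=1-\delta\in(0,1)$. All parties share a random seed $\omega$. The updates, the erasures and the seed are mutually independent.

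A *code* chooses $X_t$ as an arbitrary function of $\omega$, the updates $U_0,\ldots,U_{t-1}$, and the record $R^{t-1}$ of all earlier receptions at all monitors. Thus a code may be nonlinear, may mix updates, and may select updates by their content. Monitor $j$ sees only $\omega$ and its own outputs $Y_j^t$, so any control information must pass through the channel.

Monitor $j$ has *decoded* $U_s$ at time $t$ if the conditional law of $U_s$ given $(\omega,Y_j^t)$ is a point mass. Let $u_j(t)$ be the largest such $s$, or $0$ if there is none. The AoI of the code is
$$\Delta=\limsup_{T\to\infty}\frac1{mT}\sum_{j=1}^m \mathrm E\int_0^T\big(t-u_j(t)\big)\,dt,$$
and $\Delta^*(k,m)$ is its infimum over all codes. As in [2], the time needed to collect $k$ symbols has mean and standard deviation
$$\mu=k/p,\qquad \sigma=\sqrt{k\delta}/p .$$

**Theorem 1.** *Fix $\delta\in(0,1)$ and a prime power $q$. There is a constant $C=C(\delta,q)$ such that, for all $k,m\ge1$,*
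$$\Big|\Delta^*(k,m)-\frac{3\mu}2-\frac\sigma2\sqrt{\ln\min(m,k)}\Big|\le C\sqrt k. \tag{1}$$

Informally, IIR waits for the slowest monitor, which is about $\sqrt{2\ln m}$ standard deviations late. Theorem 1 says that, for $m\le k$, the source can move on while about $\sqrt m$ monitors are still behind. It also says that no code does substantially better.

Section II proves the upper bound in (1), and Section III proves the lower bound. Section IV compares the result with earlier strategies, and Section V discusses related work. The lemmas are proved in the Appendix.

Throughout, $N_j(s,t)$ is the number of symbols that monitor $j$ receives in $(s,t]$. Implied constants depend only on $\delta$ and $q$. We may assume that $k$ is large, since FR has a finite age that does not depend on $m$.

## II. AoI Under Fixed Redundancy with Repair

### A. The Repair Strategy

Assume for now that $m\le k/\ln^9k$. Define
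$$z=\sqrt{\ln m},\qquad\rho=\lceil\sqrt k\rceil,\qquad h=\lceil 8\rho/p\rceil,\qquad\kappa=2h+6\rho,$$
$$n=\Big\lceil\frac{k+\kappa+(z+2)\sqrt{k\delta}}{p}\Big\rceil=\mu+\sigma z+O(\sqrt k). \tag{2}$$
Frame $i$ is the interval $(in,(i+1)n]$. It carries the update $V=U_{in}$, and we write $V^-$ for the update of the previous frame. Frames are grouped into *cycles* of $k$ frames.

The source keeps a *backlog* $B_j$ for each monitor, which is zero at the start of each cycle. If monitor $j$ receives $N_j$ symbols in a frame, its backlog in the next frame of the cycle is
$$B_j'=(B_j+k+\kappa-N_j)^+. \tag{3}$$
A monitor with $B_j>0$ is a *laggard*. Put $a_j=B_j+3\rho$ for laggards and $a_j=0$ otherwise, and let
$$w=\Big\lceil\frac{2}{p\delta\sqrt k}\sum_j a_j^2\Big\rceil . \tag{4}$$
If $w>k/\ln^2k$, the frame *overflows* and the source uses $w=0$.

A *random combination* is a linear combination whose coefficients are fresh uniform symbols from $\omega$. A *header* is a message of $6\rho$ symbols, sent as $h$ random combinations. Each frame has five parts:

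1. A header announcing $w$.
2. The first $w$ symbols of $V$, uncoded.
3. A header announcing a set $S\subseteq\{1,\ldots,w\}$.
4. $\lfloor\delta w/(2p)\rfloor$ random combinations of all symbols of $V^-$ together with the symbols $V_S$ of $V$ indexed by $S$.
5. Random combinations of all symbols of $V$, until the frame ends.

A typical monitor misses about $\delta w/2$ symbols of $V_S$, and part 4 supplies about that many equations. Such a monitor therefore wastes little. We choose $S$ so that laggard $j$ misses about $a_j$ fewer symbols of $V_S$. Its spare equations then complete $V^-$.

For $w>0$, number the slots of part 2 as $1,\ldots,w$ and put $\theta_j=a_j/(p\delta w)$. Under the *tilted law*, given the receptions, each $t$ is placed in $S$ independently with probability
$$\tfrac12+\beta_t,\qquad \beta_t=\sum_j\theta_j(R_{j,t}-p).$$
This is a probability, because $a_j\le a_j^2/\sqrt k$ and (4) give $\sum_j\theta_j\le1/2$. By independence of the channels, for every $j$,
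$$\Pr[t\in S,\ R_{j,t}=0]=\frac\delta2-p\delta\theta_j=\frac\delta2-\frac{a_j}{w}. \tag{5}$$

The set $S$ must fit in a header, so we draw it by rejection sampling, as in [6]. Let $\Lambda(S)$ be the ratio of its tilted probability to $2^{-w}$. The seed supplies $q^{6\rho}$ independent uniform candidate sets. The source accepts each with probability $\min(1,\Lambda e^{-3\sqrt k})$ and announces the index of the first accepted candidate. If none is accepted, it announces the first candidate.

### B. AoI Bound with Repair

The analysis rests on two lemmas.

**Lemma 1.** *Let $n$ be given by (2) with any $0\le z\le\sqrt{\ln k}$. In each frame the backlogs are independent, and*
$$\Pr[B_j>y]\le e^{-z^2/2}e^{-y/\sqrt k},\qquad y\ge0 .$$

**Lemma 2.** *Each cycle has a failure event of probability $O(k^{-8})$, and these events are independent. In a cycle that does not fail, no frame overflows, and the following hold in every frame.*

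*(a) Every laggard decodes $V^-$ by the end of part 4.*

*(b) During part 5, if monitor $j$ has received $N$ symbols in the frame, it can confine $V$ to an affine space of dimension at most $(B_j+k+\kappa-N)^+$.*

Fix a monitor $j$, and let $L_i$ be the time from $in$ until $u_j\ge in$. At a time $t$ in frame $i$, the age is at most
$$t-in+n\,\#\{l\le i:\ t<ln+L_l\}.$$
The AoI is therefore at most $n/2$ plus the long-run average of $\mathrm E L_i$.

Consider a frame that is not the last in its cycle. Let $F$ be the time from its start until monitor $j$ has received $B_j+k+\kappa$ symbols. Lemma 1 gives $\mathrm EF=\mu+O(\sqrt k)$. Note that $F\ge k$, while parts 1–4 last $o(k)$ slots.

Suppose that the cycle does not fail. If $F\le n$, then $L_i\le F$ by Lemma 2(b). Otherwise $B_j'>0$, and Lemma 2(a) applies in the next frame. Using primes for that frame, with $w'$ given by (4), we have
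$$L_i\le F+O\big(\sqrt k+w'\mathbf 1\{B_j'>0\}\big).$$
Lemma 1 gives $\Pr[B_j'>0]\le m^{-1/2}$ and $\mathrm E (a_l')^2=O(k/\sqrt m)$ for every $l$. By independence,
$$\mathrm E\big[w'\mathbf 1\{B'_j>0\}\big]\le 1+O\Big(\frac1{\sqrt k}\Big)\Big(\frac{k}{\sqrt m}+\frac1{\sqrt m}\cdot m\cdot\frac k{\sqrt m}\Big)=O(\sqrt k).$$

If the cycle fails, then $L_i$ is at most $O(k^2)$ times the length of the run of failed cycles that starts there. This contributes $O(k^{-6})$ to $\mathrm EL_i$. The last frame of a cycle has $L_i\le n+L_{i+1}$, which adds $O(1)$ to the average. Thus
$$\Delta\le\frac n2+\mu+O(\sqrt k)=\frac{3\mu}2+\frac{\sigma z}2+O(\sqrt k). \tag{6}$$

For $m>k/\ln^9k$, we use plain FR. Take $z=\sqrt{\ln k}$ in (2) and fill each frame with random combinations of its update. By Lemma 1, a monitor receives fewer than $k+\kappa$ symbols with probability at most $k^{-1/2}$. Any $k+\kappa$ random combinations determine the update except with probability $q^{-\kappa}$. Frames are independent, so $\mathrm EL_i\le\mu+O(\sqrt k)$ and (6) holds again. In this range, $\sqrt{\ln k}=\sqrt{\ln\min(m,k)}+o(1)$. This proves the upper bound in (1).

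## III. AoI Under Arbitrary Coding

The lower bound has three steps. First, a code with small age can say little about the feedback through the channel. Second, some monitors fall well behind and must catch up quickly, so the symbols they receive while catching up are partly predictable from old updates. Third, the code cannot tailor those symbols to each slow monitor, so they are predictable for a typical monitor as well. The typical monitor's channel is then being wasted.

Symbols introduced in Section II are reused here with new meanings.

By adding a random relabeling of the monitors to $\omega$, we may assume that the code treats them symmetrically. If $m>k$, we then move the erasure patterns of monitors $k+1,\ldots,m$ into $\omega$. This gives a symmetric code for $k$ monitors with no larger age. We may therefore assume $m\le k$, and we put $z=\sqrt{\ln m}$.

Fix an integer horizon $T\ge k^2$, write $U=(U_0,\ldots,U_{T-1})$, and define
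$$\mathcal E=\frac1T\,\mathrm E\int_0^T\big(t-u_j(t)\big)\,dt-\frac{3\mu}2 .$$
We will show that $\mathcal E\ge\sigma z/2-O(\sqrt k)$.

### A. Age and Waste

We begin with a counting bound that holds for nonlinear codes.

**Lemma 3.** *Fix $j$ and $s<t$, and let $N=N_j(s,t)$. There is a list $\mathcal L\subseteq\mathbb F_q^N$, determined by $\omega$, $U_0,\ldots,U_s$, $R^s$ and $R_{j,s+1},\ldots,R_{j,t}$, such that*
$$\mathrm E\big[|\mathcal L|\,q^{k-N}\big]\le1.$$
*If monitor $j$ has decoded $U_s$ by time $t$, then the string it received in $(s,t]$ belongs to $\mathcal L$.*

For a given monitor $j$, let $d_1<\cdots<d_K\le T$ be the times at which $u_j$ jumps, and let $s_i=u_j(d_i)$. Put $d_0=s_0=0$ and $d_{K+1}=T$. We call $[d_i,d_{i+1}]$ *gap* $i$, and for $0\le i\le K$ we set
$$g_i=d_{i+1}-d_i,\qquad b_i=d_i-s_i-\mu .$$
The *waste*, *lateness* and *jitter* of the code are
$$W=1-\frac{\mu\,\mathrm EK}{T},\qquad A=\frac1T\mathrm E\sum_i b_i^+g_i,\qquad J=\frac1T\mathrm E\sum_i(g_i-\mu)^2 .$$
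By symmetry, they do not depend on $j$.

**Lemma 4.** *With entropy measured in $q$-ary symbols,*
$$\mathcal E\ge\frac\mu2W+A+\frac J4-O(\sqrt k), \tag{7}$$
$$H(Y_j^T\mid\omega,U,R_j^T)\le pTW. \tag{8}$$

In particular $W\ge0$, so (7) proves the lower bound when $m$ is bounded. From now on, $m$ exceeds a large constant. We may also assume $\mathcal E\le\sigma z/2$, and then (7) gives
$$\mu W,\ A,\ J=O(z\sqrt k). \tag{9}$$

### B. Slow Monitors

We use the parameters
$$n=\lceil\mu\rceil,\qquad\gamma=\lceil\mu/z^2\rceil,\qquad L=\lceil z^2\rceil+1,\qquad P=(L+8)\gamma,$$
$$\tau=\lfloor e^{-z}\sqrt{km}\rfloor,\qquad\nu=\lceil e^{-z/3}\sqrt k\rceil,\qquad r=\lceil z^2/\ln(1/\delta)\rceil .$$
Since $e^z=m^{o(1)}$, we have $\nu\le\tau\le\gamma$. Also $\delta^r\le1/m$ and $P=\mu(1+O(z^{-2}))$.

A *block* is indexed by a multiple $c$ of $P$. It has a neighborhood and a range of integer timestamps,
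$$\mathcal I=(c-P,\,c+5P],\qquad\mathcal T=[c-3\gamma,\ c+(L+3)\gamma].$$
We use only blocks with $\mathcal I\subset(2\mu,T-2\mu)$. There are $(T/\mu)(1-O(z^{-2}))$ of them.

For $s\in\mathcal T$, the *window* of $s$ is $\mathcal W_s=(s+n,\,s+n+\tau]$. Windows from different blocks are disjoint. Probabilities of events concerning a block are averaged over the blocks. We call such an event *rare* if its probability is $O(e^{2z}/\sqrt m)$.

Monitor $j$ is *regular* in a block if both of the following hold.

- **(R1)** Every gap that meets $\mathcal I$ has $|g_i-\mu|\le\gamma$ and $-\gamma\le b_i\le\tau$.
- **(R2)** $|N_j(s,t)-p(t-s)|\le C_0\sqrt k$ for all $s<t$ in $\mathcal I$ with $t-s\le3\gamma$.

If gaps $i$ and $i+1$ of a regular monitor both meet $\mathcal I$, then
$$|s_{i+1}-d_i|=|g_i-\mu-b_{i+1}|\le2\gamma. \tag{10}$$

**Lemma 5.** *For a large enough constant $C_0$, it is rare for a given monitor not to be regular.*

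The deficit that we look for is
$$D=(z-4)\sqrt{k\delta}-2C_0\sqrt k-1=p\sigma z-O(\sqrt k).$$
Monitors $1,\ldots,r$ serve as witnesses of what was sent. Let $\mathcal C$ be the set of slots received by at least one witness. For $j>r$, let $S_{j,s}$ be the set of slots of $\mathcal W_s$ received by monitor $j$. Let $\pi$ denote the law of this set, a product measure.

For $S\subseteq\mathcal W_s$, take the list of Lemma 3 with $t=s+n+\tau$, computed as if monitor $j$ had received exactly the slots $S$ of the window. Restrict its strings to the coordinates in $S$, and call the result $\mathcal L_{j,s}(S)$. This list is determined by $S$, $\omega$, $U_0,\ldots,U_s$ and $R^{s+n}$.

Let $\mathcal S_{j,s}$ be the family of sets $S\subseteq\mathcal W_s$ such that
$$|\mathcal L_{j,s}(S)|\le k^3q^{|S|-D}\quad\text{and some string in }\mathcal L_{j,s}(S)\text{ agrees with }X\text{ on }S\cap\mathcal C. \tag{11}$$
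We call the pair $(j,s)$ *heavy* if
$$\pi(\mathcal S_{j,s})>\xi:=k^{-4}e^{-\sqrt{k/m}}.$$
A monitor $j>r$ is *good* if it is regular and the following hold for every $s\in\mathcal T$.

- **(G1)** $|\mathcal L_{j,s}(S_{j,s})|\le k^3q^{N_j(s,s+n+\tau)-k}$.
- **(G2)** If $S_{j,s}\in\mathcal S_{j,s}$, then $(j,s)$ is heavy.
- **(G3)** For every heavy pair $(j',s)$, some $S\in\mathcal S_{j',s}$ has $|S\,\triangle\,S_{j,s}|\le\nu$.

The next lemma is where we use (8), and with it the privacy of the feedback and the fixed alphabet.

**Lemma 6.** *It is rare for a given monitor $j>r$ not to be good.*

Falling $D$ symbols behind is more common than any rare event. This yields the following.

**Lemma 7.** *With probability $1-O(e^{-z})$, there is a heavy pair $(j,s)$ with $s\in\mathcal T$.*

### C. AoI Bound for All Codes

Call a block *successful* if it has a heavy pair, monitor $m$ is good, and each of its windows has at most $6\sqrt k$ slots outside $\mathcal C$. The number of such slots in a window is binomial with mean at most $\tau/m\le\sqrt k$. So the last condition fails with probability $O(k2^{-6\sqrt k})$. By Lemmas 6 and 7, the expected number of successful blocks is
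$$(T/\mu)\big(1-O(z^{-2})\big). \tag{12}$$

In each successful block, choose one heavy pair $(j,s)$. By (G3) for monitor $m$, there is a set $S\in\mathcal S_{j,s}$ with $|S\triangle S_{m,s}|\le\nu$. To a reader who knows $s$, $\omega$, $R^T$ and $U_0,\ldots,U_s$, the symbols that monitor $m$ receives in $\mathcal W_s$ can be described by three items:

- The index $j$ and the set $S\triangle S_{m,s}$. These take $O(\ln k+\nu\ln(e\tau/\nu))=O(\sqrt k)$ symbols, since $\tau/\nu\le\sqrt m$.
- The position in $\mathcal L_{j,s}(S)$ of the string given by (11).
- The values of $X$ on $S_{m,s}\setminus(S\cap\mathcal C)$, of which there are at most $\nu+6\sqrt k$.

This *short description* has length at most
$$|S_{m,s}|-D+O(\sqrt k). \tag{13}$$

The reader needs the updates up to time $s$, and monitor $m$ may still be decoding one of them when the window opens. From here on, $K$, $d_i$ and $s_i$ refer to monitor $m$. Let $d_i$ be its first jump after $s+n$. If $s_i>s$, put $t^*=s+n$. Otherwise put $t^*=d_i$. In that case $t^*-s-n\le b_i\le\tau$, so $t^*\in\mathcal W_s$, and (10) gives $s_{i+1}>s$.

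In both cases, every $U_{s_l}$ with $1\le l\le K$ and $s_l\le s$ is decoded by time $t^*$. In the second case, regularity gives
$$N_m(s+n,t^*)\le pb_i^++C_0\sqrt k\le\frac{2p}\mu b_i^+g_i+C_0\sqrt k. \tag{14}$$
Since the windows are disjoint, each index $i$ occurs in (14) for at most one block.

We now describe all of $U$ to a reader who knows only $\omega$ and $R^T$.

1. List $s_1,\ldots,s_K$. Writing each increment as a unary quotient and a remainder modulo $k$ takes $O(K\ln k+T/k)$ symbols in total.
2. Write out the other $T-K$ updates.
3. For each block, say whether it is successful, and if so give $s$ and $t^*$. This takes $O(\ln k)$ symbols per block.
4. Write the symbols received by monitor $m$ in order. In each chosen window, write only those received by time $t^*$, followed by the short description.

The reader simulates monitor $m$. On reaching $t^*$, it knows $U_0,\ldots,U_s$ from the simulation and item 2, so it can expand the short description. At time $T$ it knows $U$.

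The description is prefix-free given $(\omega,R^T)$, so its expected length is at least $H(U)=kT$. Using (12)–(14) and $\mathrm EK\le T/\mu$, we obtain
$$kT\le k(T-\mathrm EK)+pT+\frac{2p}\mu AT-\frac T\mu\big(D-O(\sqrt k)\big).$$
Since $pT-k\,\mathrm EK=pTW$, this rearranges to
$$\frac\mu2W+A\ge\frac D{2p}-O(\sqrt k)=\frac{\sigma z}2-O(\sqrt k).$$
Together with (7), this completes the proof of Theorem 1. $\blacksquare$

## IV. Evaluation

To compare (1) with earlier strategies, we define a *preemptive rateless policy*. Such a policy divides time into rounds, and each round carries only the update sampled at its start. A monitor decodes exactly when it has received $k$ symbols in the round. We grant this ideal property even if no code over $\mathbb F_q$ has it. The source may use all the feedback to decide when a round ends.

This class contains IIR, FR and the finite incremental redundancy strategy discussed in [2]. It also contains the rule of [3], which stops once a set number of monitors have decoded, and the optimal preemption policies of [4], [5]. The following bound is proved in the Appendix.

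**Theorem 2.** *For fixed $\delta$, every preemptive rateless policy has*
$$\Delta\ge\frac{3\mu}2+\frac\sigma2\sqrt{\min(2\ln m,\ \ln k)}-O(\sqrt k).$$

The table shows the limiting excess age $\Delta-3\mu/2$, in units of $(\sigma/2)\sqrt{\ln k}$, when $m=\lceil k^\alpha\rceil$ and $k\to\infty$.

| $\alpha$ | $1/8$ | $1/4$ | $1/2$ | $3/4$ | $\ge1$ |
|---|---|---|---|---|---|
| Preemptive rateless policies, at least | 0.500 | 0.707 | 1 | 1 | 1 |
| Minimum over all codes | 0.354 | 0.500 | 0.707 | 0.866 | 1 |

Among preemptive rateless policies, feedback stops improving the second term at $m=\sqrt k$. Among all codes, it improves that term for every $\alpha<1$. For $m\ge k$, it is worth only $O(\sqrt k)$.

A feedback-free code has the same age for every $m$. Taking $m=k$ in Theorem 1, we see that every such code over $\mathbb F_q$ has age at least $3\mu/2+(\sigma/2)\sqrt{\ln k}-O(\sqrt k)$. Section II attains this with FR. Its packet length agrees, to within $O(\sqrt k)$, with the length $\mu+\sigma\sqrt{\ln(2k/(\pi\delta))}$ proposed in [2].

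These comparisons are asymptotic. We have not optimized the constants, and we claim no gain at the update lengths plotted in [2].

## V. Discussion

Najm, Telatar and Nasser [7] bound the optimal age without feedback, and show that MDS codes are best among linear codes of fixed blocklength. Lin, Lin and Wei [5] study the same per-symbol multicast feedback as we do, and find the best preemption policy by dynamic programming. We know of no published lower bound that identifies the second term of the age for unrestricted codes.

Mixing an old update with overheard symbols of a new one is an idea of Feng and Yang [8], who treat two monitors with unequal channels. The repair strategy adds a single tilted set that serves all laggards at once and can be announced in $O(\sqrt k)$ symbols. The cost of relaying feedback through the channel appears in [9], and the loss of coding gain with many receivers is studied in [10]; both concern throughput. Rejection sampling with shared randomness [6] and the blowing-up inequality [11] are standard tools.

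Our lower bound needs private feedback and a fixed alphabet. It does not cover monitors that overhear one another, or packets so long that headers are free. It also leaves the term of order $\sqrt k$ undetermined.

## Appendix

We use four standard facts.

**(F1)** Among $\ell$ independent Bernoulli trials, some centered partial sum has absolute value at least $y$ with probability at most $2e^{-2y^2/\ell}$ [12]. By the Chernoff bound, a binomial variable with mean at most $y/6$ is at least $y$ with probability at most $2^{-y}$.

**(F2)** For large $\ell$ and $1\le y\le\ell^{1/7}$, we have $\Pr[\mathrm{Bin}(\ell,p)\le p\ell-y\sqrt{\ell p\delta}]=\Omega(e^{-y^2/2}/y)$ [13].

**(F3)** Under a product measure on $\{0,1\}^\tau$, two sets of measure at least $\xi$ are within Hamming distance $\sqrt{2\tau\ln(1/\xi)}$ of each other [11].

**(F4)** Suppose that a vector is known to lie in an affine space of dimension at most $d$. After $N$ random combinations of it are received, the dimension is at most $(d-N+\rho)^+$, except with probability $q^{-\rho}$. This is Markov's inequality, since the expected number of nonzero kernel vectors is less than $q^{d-N}$.

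### Proof of Lemma 1

By (3), $B_j$ depends only on channel $j$, which gives independence. Let $\zeta=k+\kappa-\mathrm{Bin}(n,p)$ and $\lambda=(z+2)/\sqrt{k\delta}$. By (2),
$$\ln\mathrm Ee^{\lambda\zeta}\le-(z+2)^2+\tfrac12np\delta\lambda^2+O(n\lambda^3)=-\tfrac12(z+2)^2+o(1).$$
Hence $\mathrm Ee^{\lambda\zeta}\le\frac12e^{-z^2/2}$. Unrolling (3), $B_j$ is the largest suffix sum, possibly empty, of independent copies of $\zeta$. Therefore
$$\Pr[B_j>y]\le e^{-\lambda y}\sum_{l\ge1}\big(\tfrac12e^{-z^2/2}\big)^l\le e^{-z^2/2}e^{-y/\sqrt k}.\qquad\blacksquare$$

### Proof of Lemma 2

Call a probability *negligible* if it is smaller than every fixed power of $1/k$.

*Overflow.* By Lemma 1 and (F1), with probability $1-O(k^{-9})$ a frame has at most $6\sqrt m+15\ln k$ laggards, each with $B_j\le10\sqrt k\ln k$. Then
$$w=O\big(\sqrt k\,(\sqrt m+\ln k)\ln^2k\big)=o(k/\ln^2k).$$

*Headers.* Except with negligible probability, a monitor receives at least $7\rho$ symbols of a header and decodes it by (F4). It then knows the coefficients of the symbols that follow.

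*The set $S$.* Condition on the backlogs. Averaging over the receptions and the tilted law,
$$\mathrm E\Lambda=\prod_{t=1}^w\big(1+4\mathrm E\beta_t^2\big)\le\exp\Big(\frac{4\sum_ja_j^2}{p\delta w}\Big)\le e^{2\sqrt k}.$$
So $\Lambda>e^{3\sqrt k}$ has tilted probability at most $e^{-\sqrt k}$. Given the receptions, let $\alpha$ be the total mass of the measure $2^{-w}\min(\Lambda,e^{3\sqrt k})$. Then $\mathrm E(1-\alpha)\le e^{-\sqrt k}$.

Both the tilted law and the law of an accepted candidate dominate this measure. Their total variation distance is therefore at most $1-\alpha$. Each candidate is accepted with probability $\alpha e^{-3\sqrt k}$, and there are at least $e^{4\sqrt k}$ candidates. Thus, except with negligible probability, $S$ can be coupled to equal an exact sample from the tilted law.

Let $e_j$ count the symbols of $V_S$ that monitor $j$ missed in part 2. Let $r_j$ count the symbols it receives in part 4. For an exact sample, (5) shows that $e_j$ is binomial. Since $w\le k/\ln^2k$, (F1) gives, except with negligible probability,
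$$|e_j-(\delta w/2-a_j)|\le\rho,\qquad|r_j-\delta w/2|\le\rho .$$

*Decoding.* We use induction over the frames of the cycle. The first frame has $w=0$ and does not involve $V^-$. In a later frame, (b) for the previous frame confines $V^-$ to dimension at most $B_j$.

For a laggard, the pair $(V^-,V_S)$ is then confined to dimension at most $B_j+e_j\le r_j-\rho$. By (F4), part 4 determines the pair, which proves (a). The laggard gains $e_j\ge r_j-B_j-5\rho$ dimensions of $V$.

Any other monitor subtracts $V^-$. By (F4), it gains at least $\min(e_j,r_j-\rho)\ge r_j-2\rho$ dimensions of $V$.

In both cases, the dimensions gained in parts 1–4 fall short of the symbols received by at most $2h+B_j+5\rho$. Applying (F4) in part 5 proves (b).

A union bound over the frames, monitors and slots of a cycle gives failure probability $O(k^{-8})$. Different cycles use independent erasures and independent parts of the seed. $\blacksquare$

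### Proof of Lemma 3

Condition on $\omega$, $U_0,\ldots,U_{s-1}$, $R^s$ and the receptions of monitor $j$ in $(s,t]$. This fixes $Y_j^s$ and $N$, and leaves $U_s$ uniform. For $u\in\mathbb F_q^k$, let $\mathcal L(u)$ be the set of received strings that would make the monitor decode $U_s$ as $u$ at time $t$. Impossible observations decode nothing. These $q^k$ sets are disjoint subsets of $\mathbb F_q^N$, so their average size is at most $q^{N-k}$. Take $\mathcal L=\mathcal L(U_s)$. $\blacksquare$

### Proof of Lemma 4

Gap $i$ contributes area $(\mu+b_i)g_i+g_i^2/2$, and $\sum_ig_i=T$. Hence
$$\int_0^T\big(t-u_j(t)\big)dt-\frac{3\mu T}2=\sum_ib_ig_i+\frac12\sum_i(g_i-\mu)^2+\frac\mu2\big(T-(K+1)\mu\big). \tag{15}$$

We must bound the negative parts $b_i^-$. Let $\Psi(t)$ be the largest value of $(\mu-d+s)^+$ over pairs such that $d\in[t-2\mu,t]$ and $U_s$ is decoded at time $d$. Put $\Psi(t)=0$ if there is no such pair.

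If $\Psi(t)>y>0$, then some $U_s$ with $s\in[t-3\mu,t]$ is decoded by time $t'=s+\lfloor\mu-y\rfloor$. Either $N_j(s,t')$ exceeds its mean by at least $py/2$, or $N_j(s,t')\le k-py/2$. We bound the first case by (F1), applied once to $[t-3\mu,t+\mu]$. For each $s$, decoding in the second case has probability at most $q^{-py/2}$, because the list of Lemma 3 is then nonempty. Thus
$$\Pr[\Psi(t)>y]\le2e^{-\Omega(y^2/k)}+4\mu q^{-py/2}, \tag{16}$$
and so $\mathrm E\Psi(t)=O(\sqrt k)$.

For $i\ge1$, we have $b_i^-\le\Psi(t)$ during the first $2\mu$ time units of gap $i$. For the rest of any gap, we use $b_i^-\le\mu$ and $\mu(g_i-2\mu)^+\le(g_i-\mu)^2/4$. Therefore
$$\sum_ib_i^-g_i\le2\mu^2+\int_0^T\Psi(t)\,dt+\frac14\sum_i(g_i-\mu)^2 .$$
Substituting in (15) proves (7).

The pair $(\omega,Y_j^T)$ determines $K$ of the updates, so $I(U;Y_j^T\mid\omega,R_j^T)\ge k\,\mathrm EK$. Also $H(Y_j^T\mid\omega,R_j^T)\le pT$. Subtracting gives (8). $\blacksquare$

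### Proof of Lemma 5

Cover $\mathcal I$ by $O(z^2)$ intervals of length $6\gamma$, so that every subinterval of length at most $3\gamma$ lies in one of them. By (F1), (R2) fails with probability $O(z^2)e^{-\Omega(C_0^2z^2)}$. This is at most $1/m$ for large $C_0$.

For (R1), note that gap $i$ meets $O(1+g_i/\mu)$ neighborhoods. If $|g_i-\mu|>\gamma$, this number is $O((g_i-\mu)^2/\gamma^2)$.

Every other gap meets $O(1)$ neighborhoods, and meets none if $i\in\{0,K\}$. If such a gap has $b_i>\tau$, then $b_i^+g_i\ge\tau\mu/2$. If it has $i\ge1$ and $b_i<-\gamma$, then $\Psi>\gamma$ throughout the gap, whose length is at least $\mu/2$.

We sum these counts and divide by the number of blocks. By (9) and (16), (R1) fails with probability
$$O\Big(\frac{\mu J}{\gamma^2}+\frac A\tau+\sup_t\Pr[\Psi(t)>\gamma]\Big)=O\Big(\frac{z^5}{\sqrt k}+\frac{ze^z}{\sqrt m}\Big).$$
This is $O(e^{2z}/\sqrt m)$, since $m\le k$. $\blacksquare$

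### Proof of Lemma 6

Regularity is covered by Lemma 5. By Lemma 3, Markov's inequality and $|\mathcal T|=O(k)$, (G1) fails with probability $O(k^{-2})$. It remains to treat (G2) and (G3).

*Information bound.* Let $G=(\omega,U,Y_1^T,\ldots,Y_r^T)$, and let $\tilde R_t=(R_{j,t})_{j>r}$. In nats, define
$$\iota_{j,t}=I(R_{j,t};G,\tilde R^{t-1}).$$
The reception indicators are mutually independent, so the chain rule gives
$$\sum_{t\le T}\sum_{j>r}\iota_{j,t}\le\sum_{t\le T}I(\tilde R_t;G\mid\tilde R^{t-1})=I(\tilde R^T;G).$$
Now $\tilde R^T$ is independent of $(\omega,U,R_1^T,\ldots,R_r^T)$. By (8), the right side is therefore at most $rpTW\ln q$.

Put $\iota_j=\sum_{t\in\mathcal I}\iota_{j,t}$. Each slot lies in at most six neighborhoods. By symmetry and (9), the average of $\iota_j$ over the blocks is
$$O(r\mu W/m)=O(z^3\sqrt k/m). \tag{17}$$

*Change of measure.* Fix a block. Factor the law of $(G,\tilde R^T)$ by drawing $G$ first and then the indicators in time order, with $R_{j,t}$ first in each slot. Define $Q$ by replacing the conditional law of $R_{j,t}$ with Bernoulli$(p)$ for each $t\in\mathcal I$. All other factors are unchanged, and they are defined arbitrarily on null histories. The divergence of the true law from $Q$ is $\iota_j$.

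Let $x=\sqrt{k/m}\ge1$. For any event $E$, the variational formula for divergence gives
$$x\Pr[E]\le\iota_j+\ln\mathrm E_Q\,e^{x\mathbf 1_E}\le\iota_j+e^xQ(E).$$
By (17), $E$ is rare provided that $Q(E)\le e^{-x}/k$ in every block.

The variable $G$ determines $\mathcal C$ and the values of $X$ on $\mathcal C$. So each family $\mathcal S_{j',s}$ is a function of $(G,\tilde R^{s+n})$, and we use the same function under $Q$. Under $Q$, the set $S_{j,s}$ is independent of $(G,\tilde R^{s+n})$ and has law $\pi$. Hence
$$Q[\text{(G2) fails}]\le|\mathcal T|\,\xi\le e^{-x}/k .$$

*Blowing up.* Since $\sqrt{m/k}\,\ln k\le z^2+1$, we have
$$2\tau\ln(1/\xi)=2\tau(x+4\ln k)\le2e^{-z}k(5+4z^2)\le\nu^2 .$$
If $(j',s)$ is heavy, (F3) now shows that the sets at distance more than $\nu$ from $\mathcal S_{j',s}$ have $\pi$-measure less than $\xi$. Hence
$$Q[\text{(G3) fails}]\le m|\mathcal T|\,\xi\le e^{-x}/k.\qquad\blacksquare$$

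### Proof of Lemma 7

By Lemma 6 and Markov's inequality, with probability $1-O(e^{-z})$ fewer than $e^{3z}\sqrt m$ monitors $j>r$ fail to be good. In that case at least $m/2$ monitors are good.

Divide $(c,c+L\gamma]$ into $L$ cells of length $\gamma$. Every regular monitor jumps in some cell, since $L\gamma\ge\mu+\gamma$. Let $c^*$ be the right end of the first cell in which at least $m/(2L)$ monitors $j>r$ jump. Such a cell exists on the event above.

Call one of these monitors *unlucky* if
$$N_j(c^*,c^*+n)\le pn-(z-4)\sqrt{np\delta}.$$
The time $c^*$ is a stopping time for the filtration generated by $(\omega,U,R^t)$. Given the past at $c^*$, these monitors are unlucky independently. By (F2), each is unlucky with probability $\Omega(e^{4z}/(z\sqrt m))$. The expected number of unlucky monitors is thus $\Omega(e^{4z}\sqrt m/z^3)\ge2e^{3z}\sqrt m$. By Chebyshev's inequality, there are at least $e^{3z}\sqrt m$ of them, except with probability $O(e^{-z})$.

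So, with probability $1-O(e^{-z})$, some monitor $j$ is both good and unlucky. Let $d_i$ be its jump in the chosen cell, and put $s=s_{i+1}$. By (10), $|s-c^*|\le3\gamma$, so $s\in\mathcal T$. Applying (R2) at both ends of the interval gives
$$N_j(s,s+n)\le N_j(c^*,c^*+n)+2C_0\sqrt k\le k-D .$$
By (G1), it follows that $|\mathcal L_{j,s}(S_{j,s})|\le k^3q^{|S_{j,s}|-D}$.

By (R1), monitor $j$ decodes $U_s$ by time $s+n+\tau$. By Lemma 3, the list therefore contains the restriction of $X$ to $S_{j,s}$. Thus $S_{j,s}\in\mathcal S_{j,s}$, and (G2) shows that $(j,s)$ is heavy. $\blacksquare$

### Proof of Theorem 2

Here put $z=\sqrt{\min(2\ln m,\ln k)}$. The proof of (7) applies to these policies, because decoding requires $k$ received symbols. With $W$ averaged over the monitors, it suffices to show that $\mu W\ge\sigma z-O(\sqrt k)$.

End the last round at time $T$. Suppose that a round starts at $s$, lasts $\ell$ slots, and is decoded by a fraction $f$ of the monitors. Summing over rounds, $TW\ge\mathrm E\sum(\ell-\mu f)$.

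Let $F_j(s)$ be the time that monitor $j$ needs to collect $k$ symbols after $s$, and let $\phi(s)=m^{-1}\sum_j(\mu-F_j(s))^+$. Every monitor that decodes has $F_j(s)\le\ell$, so
$$\ell-\mu f\ge\ell(1-f)-\phi(s)\mathbf 1\{f>0\}. \tag{18}$$
Among any $k$ consecutive starting times, at most one begins a round with $f>0$. By (F1), the maximum of $\phi$ over those times has mean $O(\sqrt k)$. So the last terms in (18) total $O(T/\sqrt k)$ in expectation. This proves the claim for bounded $z$.

For large $z$, let $n_1=\lfloor\mu+\sigma z-C_1\sqrt k\rfloor$, and divide time into cells of length $\lceil\mu/z^2\rceil$. Call monitor $j$ *slow* in a cell if $N_j(s,s+n_1)<k$ for every $s$ in the cell. Apply (F2) with $y=z-2$ at the start of the cell, and (F1) to the shifts of the two endpoints. For a large constant $C_1$, a monitor is slow with probability at least
$$\Omega\big(e^{-(z-2)^2/2}/z\big)-4e^{-z^2}\ge2e^z\max(1/m,\,1/\sqrt k).$$
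Call a cell *exceptional* if less than a fraction $e^z/\sqrt k$ of the monitors are slow in it. By Chebyshev's inequality, this has probability $O(e^{-z})$.

Put $\eta=1-\mu/n_1$, so that $0\le\eta\le e^z/\sqrt k$. A round with $\ell\ge n_1$ has $\ell-\mu f\ge\eta\ell$. A shorter round has $\ell(1-f)\ge\eta\ell$, unless it starts in an exceptional cell. The shorter rounds that start in one cell have total length $O(k)$. Those that start in exceptional cells therefore have expected total length $O(Tz^2e^{-z})$. With (18), this gives
$$\mu W\ge\mu\eta\big(1-O(z^2e^{-z})\big)-O(\sqrt k)=\sigma z-O(\sqrt k).\qquad\blacksquare$$
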